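# A short convergence proof for Markov Chain Monte Carlo sampling of revealed preference consistent datasets

Claude

*Autonomous unpublished manuscript*

#### Abstract

Demuynck (2020) proved that a Gibbs sampler with hit-and-run updates is reversible and uniformly geometrically ergodic with respect to the uniform distribution on the datasets that satisfy GARP. This paper gives a short, self-contained proof. It rests on one observation: any list of strictly positive budget share vectors can be written over any consistent dataset without ever violating GARP, provided each vector goes to the remaining observation with the lowest price index. The proof also gives an explicit convergence rate that does not depend on prices.

**Keywords:** Revealed preference, Markov Chain Monte Carlo, uniform ergodicity
**JEL codes:** C63, D11

## 1 Motivation

Revealed preference tests ask whether finitely many observed choices could have been made by a utility maximizer. By the work of Afriat (1967) and Varian (1982), the Generalized Axiom of Revealed Preference (GARP) settles this question. Random datasets that pass the test help to measure its power (Bronars, 1987) and to compare it with stricter tests. Heufer (2014) builds such datasets one observation at a time. Demuynck (2020, 2021) generates them by a Markov Chain Monte Carlo (MCMC) procedure that repeatedly selects an observation and moves it by a hit-and-run (H&R) step. His main result is that this chain is reversible and converges to the uniform distribution exponentially fast, uniformly over all starting points.

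This paper gives a simpler proof of that result. The task is to show that the chain can forget where it started. The idea is to *fix the new budget shares first and decide afterwards which observation receives them*. A share vector $y$ is given to the observation $t$, among those not yet overwritten, with the lowest Stone price index $\sum_i y_i\ln p_{t,i}$. The inequality $\ln u\le u-1$ shows that this never creates a revealed preference cycle. Once every observation has been overwritten, nothing is left of the starting point.

The closest earlier work, and the only other proof known to us, is Demuynck's own.¹ He takes the equal-shares dataset, proves that its revealed preference relation is acyclic, and extends this relation to a linear order by Szpilrajn's lemma. He then shows that the order remains valid on a small neighbourhood of the dataset, and steers the chain into that neighbourhood. An H&R estimate of Chen and Schmeiser (1993) and a monotone class argument give a minorization. A separate proof of aperiodicity and a theorem of Nummelin (1984) complete the argument.

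We keep his plan of overwriting the observations in turn, so that no later one is revealed preferred to an earlier one. Our logarithmic inequality is a weighted form of the arithmetic-geometric mean inequality that he applies to equal shares. The new step is to let the order depend on the shares. Almost every list of shares then becomes usable, so the reference dataset, its order extension and the perturbation argument all disappear. So does the price-dependent size of the neighbourhood, which is why the rate becomes independent of prices. The same step shows that uniformly random shares on $T$ budgets satisfy GARP with probability at least $1/T!$. (Crawford and Tian (2026) show, under assumptions on prices, that this probability tends to one as the number of goods grows.)

The two other ingredients are classical. One is the H&R transition density of Smith (1984), which gives both reversibility and the lower bound that we need. The other is Doeblin's contraction argument (see Meyn and Tweedie, 1993, Chapter 16), which requires no separate check of aperiodicity. Each takes a few lines and is proved here, so we use no result from Markov chain theory or from Demuynck's paper.

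Section 2 fixes notation. Section 3 recalls the algorithm and states the results. Section 4 treats related tests, and Section 5 works out an example. The proofs for Section 3 are in the Appendix.

¹ Comparisons and theorem numbers refer to the working paper of August 4, 2020. We have not compared it with the text of the journal version.

## 2 Setting

There are $k+1\ge2$ goods, numbered $0,\dots,k$, and $T$ observations. As in Demuynck (2020), the price vectors $p_1,\dots,p_T\in\mathbb R^{k+1}_{++}$ are fixed and distinct, and every budget equals one. The choice at observation $t$ is described by a share vector $s_t$ in the simplex

$$\Delta=\Big\{y\in\mathbb R^{k+1}_+:\sum_i y_i=1\Big\}.$$

The corresponding bundle $q_t$ has entries $q_{t,i}=s_{t,i}/p_{t,i}$. A *dataset* is an element $\mathbf s=(s_1,\dots,s_T)$ of $\Delta^T$.

We write $v\,R\,t$, and say that $v$ is directly revealed preferred to $t$, when

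$$p_v\cdot q_t=\sum_i s_{t,i}\,\frac{p_{v,i}}{p_{t,i}}\le 1. \tag{1}$$

This link is *strict* when the inequality is strict. A *cycle* is a list of $J\ge2$ distinct observations with $t_1\,R\,t_2\,R\cdots R\,t_J\,R\,t_1$. A *violation* is a cycle with a strict link, and GARP says that there is no violation. The datasets that satisfy GARP form a set $\Omega$, which is Borel because it is described by finitely many linear inequalities.

Let $m$ be the uniform probability measure on $\Delta$, and let $\mu=m^T$ be the product measure. The target distribution is

$$\nu(A)=\frac{\mu(A\cap\Omega)}{\mu(\Omega)}.$$

Appendix A shows that the denominator is at least $1/T!$.

## 3 The MCMC algorithm

Write $(y,s_{-t})$ for the dataset $\mathbf s$ with $y$ in place of $s_t$, and put

$$\mathcal P(s_{-t})=\{y\in\Delta:(y,s_{-t})\in\Omega\}.$$

The following fact is due to Demuynck (2020). It is proved again in Appendix D.

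**Lemma 1.** *For every $\mathbf s\in\Omega$ and every $t$, the set $\mathcal P(s_{-t})$ is convex.*

Let $\partial D$ be the unit sphere of the $k$-dimensional space $\{\delta\in\mathbb R^{k+1}:\sum_i\delta_i=0\}$. From a dataset $\mathbf s\in\Omega$, one iteration of the chain runs as follows.

**Algorithm 1** (Demuynck, 2020, Algorithm 3)

1. Select $t$ uniformly from $\{1,\dots,T\}$.
2. Select $\delta$ uniformly from $\partial D$.
3. Select $\lambda$ uniformly from $\ell=\{\lambda\in\mathbb R:s_t+\lambda\delta\in\mathcal P(s_{-t})\}$.
4. Move to $(s_t+\lambda\delta,s_{-t})$.

By Lemma 1, $\ell$ is a bounded interval containing $0$. As in the original theorems, we take its endpoints to be computed exactly. At boundary points of $\mathcal P(s_{-t})$ it can happen that $\ell=\{0\}$, a case that the original description leaves implicit. The chain then makes the only feasible move, $\lambda=0$.

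**The overwriting rule** Let $\mathbf x=(x_1,\dots,x_T)$ be a list of strictly positive share vectors. For $j=1,\dots,T$ in turn, let $\sigma(j)$ be the observation that minimizes

$$\sum_i x_{j,i}\ln p_{t,i}\qquad\text{over } t\notin\{\sigma(1),\dots,\sigma(j-1)\},$$

with ties going to the smallest label. In the language of assignment problems, this is a serial dictatorship. It defines a permutation $\sigma=\sigma_{\mathbf x}$, which depends measurably on $\mathbf x$.

Given any dataset $\mathbf s$, let $\mathbf z^j$ be the result of overwriting $s_{\sigma(1)},\dots,s_{\sigma(j)}$ by $x_1,\dots,x_j$. The last of these datasets does not depend on $\mathbf s$, so we write $\mathbf z^T=\mathbf z(\mathbf x)$.

**Lemma 2.** *No cycle of $\mathbf z^j$ contains an overwritten observation. Hence $\mathbf z(\mathbf x)\in\Omega$, and if $\mathbf s\in\Omega$, then all of $\mathbf z^1,\dots,\mathbf z^T$ belong to $\Omega$.*

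The proof is in Appendix E.

**Theoretical properties of the MCMC** Let $P$ be the transition kernel of Algorithm 1, so that $P^n(\mathbf s,A)$ is the probability of being in $A$ after $n$ iterations started at $\mathbf s$. Define

$$c=\frac{\sqrt{k+1}\;\Gamma(k/2)}{k!\,(2\pi)^{k/2}},\qquad \beta=\Big(\frac cT\Big)^T.$$

The next two results are Theorems 1 and 2 of Demuynck (2020), the second now with explicit constants.

**Theorem 1.** *The chain is reversible with respect to $\nu$: for all measurable $A,B\subseteq\Omega$,*

$$\int_A P(\mathbf s,B)\,\nu(d\mathbf s)=\int_B P(\mathbf s,A)\,\nu(d\mathbf s).$$

Taking $B=\Omega$ shows that $\nu$ is invariant.

**Theorem 2.** *The only invariant distribution is $\nu$, and for every $\mathbf s\in\Omega$ and every $n\ge0$,*

$$\sup_A|P^n(\mathbf s,A)-\nu(A)|\le(1-\beta)^{\lfloor n/T\rfloor}\le Mr^n,$$

*where $M=\exp(1)$ and $r=\exp(-\beta/T)<1$.*

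Appendices B and C prove these theorems. Demuynck also uses a variant in which each sweep updates all observations in a uniformly random order. For this variant, Appendix C gives the bound $(1-c^T/T!)^n$ after $n$ sweeps.

## 4 Other revealed preference tests

The proofs use only that $\Omega$ is Borel and that Lemmas 1 and 2 hold. Both theorems therefore apply, with the same constants, to the other tests for which Demuynck proposes this sampler.

**Efficiency levels** For $e\in[0,1]$, define $R^e$ and $e$-GARP by replacing the right-hand side of (1) with $e$. The proof of Lemma 1 is unchanged. Every $R^e$-cycle is an $R$-cycle, so by Lemma 2 a violation in $\mathbf z^j$ can only involve observations that have not been overwritten. Both conclusions of Lemma 2 thus hold for $e$-GARP.

**WARP** The test $e$-WARP requires $q_t=q_v$ whenever $t\,R^e\,v$ and $v\,R^e\,t$. The case $e=1$ is the Weak Axiom of Revealed Preference. A failure of this test is again an $R$-cycle, so Lemma 2 carries over in the same way.

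For Lemma 1, each $v\ne t$ with $t\,R^e\,v$ confines $q_t$ to a convex set. If $e<1$, this set is $\{q:p_v\cdot q>e\}$, because $p_t\cdot q_v\le e$ rules out $q_t=q_v$. If $e=1$, it is $\{q:p_v\cdot q>1\}\cup\{q_v\}$, an open half-space together with one boundary point.

Demuynck samples the homothetic and quasi-linear tests by a different algorithm. It is not the subject of his two theorems, and we do not treat it.

## 5 Illustration

Take two goods and two observations, with $p_1=(1,a)$ and $p_2=(a,1)$ for some $a>1$. Demuynck's example is the case $a=1.5$. Apart from boundary cases, GARP fails exactly when

$$s_{1,0}<\frac1{1+a}\quad\text{and}\quad s_{2,0}>\frac a{1+a}.$$

As $a$ decreases to $1$, this region approaches the equal-shares dataset. The volume of the neighbourhood used in the original proof, which is a factor in its minorization constant, therefore tends to zero.

The overwriting rule does not change with $a$. It sends the first vector to observation 1 if $x_{1,0}\ge1/2$, and to observation 2 otherwise. At the other observation, the resulting bundle costs at least $(a+1/a)/2>1$, so the second vector can be anything. Here $c=1$, and Theorem 2 gives the bound $(3/4)^{\lfloor n/2\rfloor}$ for every $a>1$.

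For large $k$ or $T$, the constant $\beta$ is very small, and the bound is not a practical guide to the length of a burn-in.

## A The uniform measure on $\Omega$

By Lemma 2, every list of $T$ strictly positive share vectors has a rearrangement in $\Omega$. So the $T!$ images of $\Omega$ under permutations of the $T$ factors cover $\Delta^T$ up to a null set. Each image has measure $\mu(\Omega)$, whence $\mu(\Omega)\ge1/T!$. ∎

## B Reversibility

Let $P_t$ be the kernel of steps 2–4 for a given $t$, so that $P=\frac1T\sum_tP_t$. For a kernel $Q$, write $Qf(\mathbf s)=\int f(\mathbf s')\,Q(\mathbf s,d\mathbf s')$. We first compute $P_tf$ for measurable $f\ge0$, following Smith (1984).

The simplex has $k$-dimensional volume $V=\sqrt{k+1}/k!$, and $\partial D$ has surface measure $\omega=2\pi^{k/2}/\Gamma(k/2)$. (For $k=1$, this is counting measure on two points.) Fix $t$ and $s_{-t}$. For distinct $x,y\in\mathcal P(s_{-t})$, let $L(x,y)$ be the length of the intersection of $\mathcal P(s_{-t})$ with the line through $x$ and $y$. It is positive by Lemma 1. Being a line integral of $1_\Omega$, it is jointly measurable in $(x,y,s_{-t})$. Put

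$$w(x,y\mid s_{-t})=\frac{2V}{\omega\,\|x-y\|^{k-1}L(x,y)},$$

and put $w=0$ for all other pairs. This function is symmetric in $x$ and $y$.

The draws $(\delta,\lambda)$ and $(-\delta,-\lambda)$ lead to the same point $y=s_t+\lambda\delta$. Hence the moves with $\lambda\neq0$ contribute

$$\frac2\omega\int_{\partial D}\int_{\ell\cap(0,\infty)}\frac{f(y,s_{-t})}{L(s_t,y)}\,d\lambda\,d\delta$$

to $P_tf(\mathbf s)$. In polar coordinates around $s_t$, we have $V\,m(dy)=\lambda^{k-1}d\lambda\,d\delta$. Writing $h_t(\mathbf s)$ for the probability that $\lambda=0$, we obtain, for every $\mathbf s\in\Omega$,

$$P_tf(\mathbf s)=h_t(\mathbf s)f(\mathbf s)+\int_{\mathcal P(s_{-t})}w(s_t,y\mid s_{-t})\,f(y,s_{-t})\,m(dy). \tag{2}$$

*Proof of Theorem 1.* By (2) and Tonelli's theorem, $\int_AP_t(\mathbf s,B)\,\mu(d\mathbf s)$ equals

$$\int_{A\cap B}h_t\,d\mu+\iiint 1_A(x,s_{-t})\,1_B(y,s_{-t})\,w(x,y\mid s_{-t})\,m(dx)\,m(dy)\,m^{T-1}(ds_{-t}).$$

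Exchanging $x$ and $y$ shows that this is symmetric in $A$ and $B$. Dividing by $\mu(\Omega)$, we see that each $P_t$ is reversible with respect to $\nu$. So is their average $P$. ∎

## C Uniform geometric ergodicity

*Proof of Theorem 2.* Both $\|x-y\|$ and $L(x,y)$ are at most $\sqrt2$, the diameter of $\Delta$. Hence $w(x,y\mid s_{-t})\ge2V/(\omega\,2^{k/2})=c$ for distinct $x,y\in\mathcal P(s_{-t})$. For all $\mathbf s\in\Omega$ and measurable $f\ge0$, formula (2) gives

$$P_tf(\mathbf s)\ge c\int_{\mathcal P(s_{-t})}f(y,s_{-t})\,m(dy). \tag{3}$$

Fix a permutation $\tau$ and apply (3) successively to the $T$ factors of $P_{\tau(1)}\cdots P_{\tau(T)}f(\mathbf s)$. The resulting lower bound is $c^T$ times an integral over all lists $\mathbf x$ for which writing $x_1$ at $\tau(1)$, then $x_2$ at $\tau(2)$, and so on, never leaves $\Omega$. The integrand is the value of $f$ at the final dataset. By Lemma 2, these lists include every strictly positive $\mathbf x$ with $\sigma_{\mathbf x}=\tau$. Therefore

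$$P_{\tau(1)}\cdots P_{\tau(T)}f(\mathbf s)\ge c^T\int_{\{\mathbf x:\,\sigma_{\mathbf x}=\tau\}}f(\mathbf z(\mathbf x))\,\mu(d\mathbf x).$$

As $\tau$ varies, these domains partition $\Delta^T$ up to a null set. Expanding $P^T=(\frac1T\sum_tP_t)^T$ and keeping only the terms indexed by permutations, we get

$$P^Tf(\mathbf s)\ge\frac1{T^T}\sum_\tau P_{\tau(1)}\cdots P_{\tau(T)}f(\mathbf s)\ge\beta\bar f,\qquad\text{where }\ \bar f=\int f(\mathbf z(\mathbf x))\,\mu(d\mathbf x). \tag{4}$$

The number $\bar f$ does not depend on $\mathbf s$. Taking $f=1$ shows that $\beta\le1$.

The rest is Doeblin's argument. If $f$ takes values in $[a,b]$, then (4), applied to $f-a$ and to $b-f$, gives

$$\beta\bar f+(1-\beta)a\le P^Tf(\mathbf s)\le\beta\bar f+(1-\beta)b\qquad\text{for all }\mathbf s\in\Omega.$$

So $P^Tf$ takes values in an interval of length $(1-\beta)(b-a)$. Also, $Pf$ takes values in $[a,b]$. Starting from $f=1_A$, it follows that all the numbers $P^n(\mathbf s,A)$, $\mathbf s\in\Omega$, lie in one closed interval of length $(1-\beta)^{\lfloor n/T\rfloor}$.

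If $\rho$ is an invariant distribution, then $\rho(A)=\int P^n(\mathbf s,A)\,\rho(d\mathbf s)$ lies in the same interval. Hence

$$|P^n(\mathbf s,A)-\rho(A)|\le(1-\beta)^{\lfloor n/T\rfloor}\le\exp(1-\beta n/T).$$

By Theorem 1, this holds for $\rho=\nu$, which is the claimed bound. Letting $n\to\infty$ shows that every invariant distribution equals $\nu$. ∎

A sweep in random order has kernel $Q=\frac1{T!}\sum_\tau P_{\tau(1)}\cdots P_{\tau(T)}$. It preserves $\nu$ because each $P_t$ does, and the second inequality in (4) gives $Qf\ge(c^T/T!)\bar f$. The same argument, with $Q$ in place of $P^T$, proves the bound stated after Theorem 2.

## D Proof of Lemma 1

Since $\mathbf s\in\Omega$, any violation in $(y,s_{-t})$ passes through $t$. Fix a cyclic list of distinct observations that contains $t$, and let $v$ precede $t$ on it. By (1), only the link from $v$ to $t$ depends on $y$. So the requirement that this list is not a violation either holds for all $y$ or is a single linear inequality in $y$, weak or strict. Thus $\mathcal P(s_{-t})$ is the intersection of $\Delta$ with finitely many half-spaces. ∎

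## E Proof of Lemma 2

Suppose that a cycle of $\mathbf z^j$ contains an overwritten observation. Let $t=\sigma(h)$ be the observation on the cycle that was overwritten first, and let $v$ precede $t$ on the cycle. Then $v$ was still available when $x_h$ was assigned to $t$, so

$$p_v\cdot q_t-1=\sum_i x_{h,i}\Big(\frac{p_{v,i}}{p_{t,i}}-1\Big)>\sum_i x_{h,i}\ln\frac{p_{v,i}}{p_{t,i}}\ge0.$$

The first inequality holds because $u-1>\ln u$ for $u\ne1$, all $x_{h,i}$ are positive, and $p_v\ne p_t$. The second holds by the choice of $\sigma(h)$. This contradicts $v\,R\,t$.

It follows that $\mathbf z^T$ has no cycle, and that any violation in $\mathbf z^j$ is already a violation in $\mathbf s$. ∎
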